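# Reconstructing High-Dimensional Training Data from Small-Step FedAvg at the Optimal Width–Round Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) with secure aggregation reveals only a sequence of global models. The published guarantees we know for efficiently recovering data from aggregated updates need either a network wider than the dataset or a server that tampers with the model. This work shows that communication rounds can replace width. We study Federated Averaging (FedAvg) on a two-layer ReLU convolutional network of width $m$, in the signal-noise data model of feature learning theory. There are $N$ examples, and every client takes a constant number of full-batch local steps in every round.

Suppose that the dimension is polynomially large and that the initialization and signal-to-noise ratio are polynomially small. For an explicit range of small learning rates, a passive observer of the first $R$ rounds then recovers every label, and every noise patch to any fixed relative accuracy, in polynomial time once $mR\ge CN$. Width $O(\log N)$ can suffice. The attack tolerates fine rounding and Gaussian noise larger in norm than one example's update. Conversely, no algorithm recovers more than $O(mR)$ patches in this regime.

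The mechanism also works in dimension as low as $\Theta(\log^3N)$. With one local step, a known signal subspace, and suitably small initialization and learning rate, two rounds at width $O(N\log^5N)$ reveal all noise patches up to sign.

## 1 Introduction

Federated Learning (McMahan et al., 2017) trains a shared model while the data stay with the clients. Secure aggregation (Bonawitz et al., 2017) also conceals each client's update, so the server and the other participants see only global models. Each global update mixes all $N$ examples. When $N$ far exceeds the width of the network, it is natural to expect this mixing to protect them.

Feature learning theory appears to support that expectation. Huang et al. (2024) decompose the filters of a two-layer convolutional neural network (CNN) into signal and noise coefficients. They show that averaging slows the memorization of example-specific noise relative to shared signal, and that FedAvg can generalize at polylogarithmic width. Such a network has far fewer parameters than its training set has coordinates, so no single global model can hold the data. An observer, however, sees a new model in every round. How much does that sequence reveal, and can it be extracted efficiently?

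We answer by following the coefficients that play only an auxiliary role in the analysis of Huang et al. (2024). These are the negative ones, through which a filter stops responding to examples of the opposite class. Each such example pushes the filter at a nearly constant rate until its activation turns off, at a time set by the random initialization. The second difference of the filter in time is therefore the sum of the few examples that have just turned off. In effect, each filter is a hash function, each round is a bucket, and FedAvg publishes the bucket sums. Our contributions are as follows.

- **Efficient reconstruction from narrow networks.** Assume high dimension, low signal-to-noise ratio, and small initialization and learning rate (Assumption 4.2). We recover all $N$ labels and noise patches in polynomial time. Over a range of learning rates spanning a factor of almost $\sqrt N$, the budget $mR=O(N)$ suffices. The assumptions are compatible with those under which Huang et al. (2024) obtain vanishing test error.
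- **A matching converse.** When the dimension is at least a large constant times $N$, no estimator recovers more than $O(mR)$ patches, whatever the hyperparameters.
- **More examples than dimensions.** For one local step, a known signal subspace, and suitably small initialization and learning rate, two rounds at nearly linear width recover all noise patches up to sign. Here $N$ may be superpolynomial in the dimension.

## 2 Related Work

**Passive reconstruction.** Wang et al. (2023) recover a batch from one gradient by tensor decomposition. Their guarantee needs $N\le\tilde O(d^{1/4})$ and width $\tilde\Omega(d)$. It places no condition on the learning rate, so their setting and ours are not nested. SPEAR (Dimitrov et al., 2024) is exact, but needs width at least $N$ and time exponential in $N$. Kariyappa et al. (2023) apply independent component analysis to aggregated gradients.

SRATTA (Marchand et al., 2023) has our threat model and also uses many rounds. It extracts examples that are alone in activating a neuron, and groups them by client. It does not guarantee how many are found. In our setting, each filter is initially activated by about half of the data.

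Reconstruction from trained weights is studied by Haim et al. (2022), Loo et al. (2024), Shen et al. (2026) and Tansley et al. (2026). We know of no published polynomial-time guarantee for passively recovering an entire training set at width $o(N)$.

**Differences across a hyperplane.** The difference of gradients on two sides of a ReLU boundary isolates one term. Milli et al. (2019) use this with chosen queries to extract a network. Fowl et al. (2022) and Diana et al. (2025; 2026) use it with a malicious server that positions the hyperplanes. We borrow this idea and show that honest training positions them well enough.

**Feature learning and sparse decoding.** The signal-noise decomposition comes from Cao et al. (2022) and Kou et al. (2023), and its federated form from Huang et al. (2024). The bucket sums resemble the sketch of Cormode & Muthukrishnan (2005), except that our hash values are unknown. Our decoder follows the overlapping-clustering approach to dictionary learning (Arora et al., 2014; Agarwal et al., 2017). Its soundness proof is related to clique theorems for random intersection graphs (Nikoletseas et al., 2012). It handles almost $\sqrt N$ examples per bucket, as in Spielman et al. (2012), with only $O(N)$ buckets and with dependent, partly corrupted supports.

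## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $|\cdot|$ for cardinality or Lebesgue measure. The results involve fixed parameters $\gamma,E,\epsilon$ and a small constant $c$ chosen after them. Constants in $O(\cdot)$ and $\Omega(\cdot)$ inside proofs depend only on $\gamma$ and $E$. We take $N$ sufficiently large throughout.

### 3.2 Data Model

We use the model of Huang et al. (2024). There are $K$ clients with $n$ examples each, and $N=Kn$. Example $i$, held by client $k$, is
$$\mathbf x_i=[y_i\boldsymbol\mu_k,\ \boldsymbol\xi_i].$$
The labels $y_i$ are independent uniform signs. The signal vectors $\boldsymbol\mu_k$ are arbitrary vectors in a fixed subspace $\mathcal M\subset\mathbb R^d$ of dimension at most $d/2$, so clients may be heterogeneous. The noise patches $\boldsymbol\xi_i\sim\mathcal N(0,\sigma_p^2\mathbf P)$ are independent, where $\mathbf P$ projects onto $\mathcal M^\perp$. Apart from its label, the noise patch is the only part of an example that is specific to it. Set
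$$a=\sigma_p\sqrt{d-\dim\mathcal M},\qquad \mathbf u_i=\boldsymbol\xi_i/a,\qquad \rho=\max_k\|\boldsymbol\mu_k\|/a .$$

### 3.3 Neural network model

The network is
$$f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\left[\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle)\right],$$
where $\sigma$ is the ReLU and $\sigma'(0)=1/2$. The filters are initialized independently from $\mathcal N(0,\sigma_0^2\mathbf I)$.

### 3.4 FedAvg and the observer

In each round, every client starts from the global model and takes $E$ gradient steps of size $\eta$ on its average logistic loss. The server averages the resulting models. Define
$$h=\frac{\eta a}{2Nm},\qquad L=\frac{\sigma_0}{h},\qquad \boldsymbol\omega=\frac{\mathbf w}{h}.$$
Thus $h$ is roughly how far one example moves a global filter per local step. The quantity $L$ is the initialization scale in these units, and a large $L$ means a small learning rate.

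After averaging, the server may add $h(\mathbf g+\boldsymbol\pi)$ to each filter. Here $\mathbf g\sim\mathcal N(0,\tau^2\mathbf I/d)$ is fresh noise and $\boldsymbol\pi$ is an arbitrary rounding error. Either may be zero. The observer knows the hyperparameters, including $N$ and $a$, and sees only the global models $\mathbf W^0,\dots,\mathbf W^R$.

## 4 Main Results

### 4.1 Coefficient Dynamics

Let $\lambda_i=2/(1+\exp(y_if(\mathbf W,\mathbf x_i)))\in(0,2)$, evaluated at the current local model. A local step of client $k$ on a filter of sign $j$ is
$$\boldsymbol\omega\leftarrow\boldsymbol\omega+Kj\sum_{i\text{ held by }k}\lambda_i\left[\sigma'(\langle\boldsymbol\omega,\mathbf u_i\rangle)\,y_i\mathbf u_i+\sigma'(y_i\langle\boldsymbol\omega,\boldsymbol\mu_k\rangle)\,\boldsymbol\mu_k/a\right].\tag{1}$$
Averaging removes the factor $K$. Our attack uses the second differences of the global filters,
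$$\mathbf v_{j,r,t}=\boldsymbol\omega_{j,r}^{t+1}-2\boldsymbol\omega_{j,r}^{t}+\boldsymbol\omega_{j,r}^{t-1},\qquad 1\le t\le R-1.$$

Suppose for the moment that $\lambda_i=1$ and that the $\mathbf u_i$ are orthonormal. An example with $y_i=-j$ and preactivation $x$ is then active in $\kappa(x)$ local steps, and starts the next round at $F(x)$, where
$$\kappa(x)=|\{e\in\{0,\dots,E-1\}:x>Ke\}|,\qquad F(x)=x-\kappa(x).$$

**Lemma 4.1.** *Let $E\le K$. There are sets $J_t\subset\mathbb R$ such that, for all $t\ge1$,*
$$\kappa(F^{t-1}(x))-\kappa(F^t(x))=\mathbb 1\{x\in J_t\},\qquad |J_t|\le E^2,\qquad J_1\cup\dots\cup J_t\supset(0,t].$$

Initial preactivations have standard deviation about $L$. So in this idealized picture, $\mathbf v_{j,r,t}$ is the sum of a random set of $O(N/L)$ examples.

### 4.2 Rounds Provably Replace Width

**Assumption 4.2.** *Fix $\gamma\in(0,1/4]$, $E\ge1$ and $\epsilon\in(0,1/10]$. Let $c>0$ be a sufficiently small constant depending on them, and put $\beta=c/(R(R+K)+\sqrt N)$. Suppose that:*

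1. *$N^{1/2+\gamma}\le L\le N^{1/\gamma}$, $\ 2\le R\le L$, $\ m\le N^{1/\gamma}$ and $E\le K$.*
2. *$d\ge c^{-2}N^2R^4\log N$ and $\rho\le c/\sqrt{KN\log N}$.*
3. *$\sigma_0a\,\big(\sqrt{\log N/m}+(R+K)/L\big)\le\beta$.*
4. *$\tau^2\le N$, and every rounding error satisfies $\|\boldsymbol\pi\|\le\beta$.*

Condition (1) keeps the buckets smaller than $\sqrt N$. Training may continue beyond the $R$ observed rounds. For bounded $R$, condition (2) agrees up to logarithms with the dimension condition of Huang et al. (2024), and for large $R$ it is stronger. Condition (3) keeps the loss derivatives nearly constant during the observed rounds. Condition (4) allows weights rounded to inverse-polynomial precision.

**Theorem 4.3** (Reconstruction)**.** *Under Assumption 4.2, suppose that*
$$mR\ge c^{-1}\left(N+L\log N+L\tau^2\right).\tag{2}$$
*There is an algorithm that reads $\mathbf W^0,\dots,\mathbf W^R$ and runs in time $N^{O(1/\gamma^3)}d$. With probability at least $1-1/N$, it outputs exactly $N$ pairs which, after reordering, satisfy*
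$$\hat y_i=y_i,\qquad\|\hat{\boldsymbol\xi}_i-\boldsymbol\xi_i\|\le\epsilon a\qquad\text{for all }i.$$

**Theorem 4.4** (Converse)**.** *There is an absolute constant $C$ with the following property. Let $d\ge CN$ and $\boldsymbol\pi=0$, with all other hyperparameters arbitrary. Consider any estimator that sees the global models, labels and signal vectors, and outputs at most $\exp(d/C)$ vectors. With probability at least $1-\exp(-d/C)$, at most $64m(R+1)$ noise patches lie within distance $a/2$ of an output vector.*

If $N^{1/2+\gamma}\le L\le N/\log N$ and $\tau^2\le N/L$, then (2) asks only for $mR\ge3N/c$. In this range the efficient attack is within a constant factor of what any estimator needs. At one extreme, two rounds and width $O(N)$ suffice. At the other, $R=L\approx N/\log N$ and width $O(\log N)$ suffice.

This leakage coexists with generalization. Take identically distributed clients, polylogarithmic $m$, at least polylogarithmic $n$, and
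$$R=L\approx N/\log N,\qquad d=N^7,\qquad\rho=N^{-3/2},\qquad\sigma_0a=N^{-9/4}.$$
Then Theorem 4.3 applies. So does Assumption 4.2 of Huang et al. (2024), and the exponent in their test error bound is of order $N^2$.

The tolerated noise can exceed one example's update in norm. It remains far below the level used for differential privacy, whose effect on reconstruction is studied by Cairney-Leeming et al. (2026).

Finally, the mechanism does not require $d\gg N$.

**Theorem 4.5** (Low dimension)**.** *Fix $\gamma,\epsilon$ as above and let $c$ be sufficiently small. Let $E=1$ and $R=2$, with no noise or rounding, and put $T=\sqrt{1+N/d}$. Suppose that $\rho\le1$, $\ d\ge c^{-1}\log^3N$, $\ \sigma_0a\le c/N$, and*
$$L\ge c^{-1}NT\log^3N,\qquad c^{-1}(L/T)\log^2N\le m\le N^{1/\gamma}.$$
*An observer who knows $\mathcal M$ keeps those vectors $\mathbf P\mathbf v_{j,r,1}$ whose norm lies in $[0.8,1.2]$. With probability at least $1-1/N$, each kept vector is within $\epsilon$ of some $\pm\mathbf u_i$, and every $i$ occurs.*

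At the smallest permitted $L$, width $O(N\log^5N)$ suffices. The network then has as many parameters as the data have coordinates, up to logarithms.

## 5 Proof Sketch

### 5.1 Training as hashing

Fix a sign $j$. Call $b=(r,t)$ a *bucket* of filter $r$, and let $z_{ri}=\langle\boldsymbol\omega^0_{j,r},\mathbf u_i\rangle$. Interactions between examples can shift a deactivation or reactivate an example. The next lemma confines both effects to a small set of initial values.

**Lemma 5.1.** *Under Assumption 4.2, there is a deterministic set $\mathcal B\subset\mathbb R$ with $|\mathcal B|=O(c)$ such that the following holds with probability $1-O(N^{-2})$. Every bucket satisfies*
$$\mathbf v_b=\sum_iA_{bi}\mathbf u_i+\mathbf g_b+\boldsymbol\psi_b,$$
*where $\mathbf g_b$ is the difference of two consecutive noise vectors of its filter and $\|\boldsymbol\psi_b\|=O(c)$. Moreover:*

1. *$A_{bi}\in\frac12\mathbb Z$ and $|A_{bi}|\le E$. If $z_{ri}\notin\mathcal B$, then $A_{bi}=\mathbb 1\{y_i=-j,\ z_{ri}\in J_t\}$.*
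2. *If $b,b'$ belong to different filters and $A_b,A_{b'}$ each have at most $\sqrt N$ nonzero entries, then $|\langle\mathbf v_b,\mathbf v_{b'}\rangle-\langle A_b,A_{b'}\rangle|\le1/10$.*

### 5.2 Decoding the buckets

Put $\ell=\lceil8/\gamma^2\rceil$ and $D=mR/(80L)$. Let $\delta\le1/(8\ell^3)$ be a small constant, chosen before $c$. Call two buckets of different filters *adjacent* if $\langle\mathbf v_b,\mathbf v_{b'}\rangle\ge1/4$. For each sign $j$, the decoder proceeds as follows.

1. For each set $B$ of $\ell$ buckets from distinct filters, form a set $Q(B)$. From each remaining filter, it contains the earliest bucket adjacent to all of $B$, if there is one.
2. Accept $Q=Q(B)$ if $|Q|\ge D$ and every member is nonadjacent to at most $2\delta D$ other members.
3. For each accepted $Q$, compute $\bar{\mathbf v}_Q=|Q|^{-1}\sum_{b\in Q}\mathbf v_b$.
4. Keep a maximal $1/2$-separated subset of these averages. Output each as $(a\bar{\mathbf v}_Q,-j)$.

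Each example appears in about $D$ filters, and $\ell$ of its buckets suffice to locate most of the others. Conversely, a large and nearly complete subgraph must come from one shared example. Averaging its buckets retains that example and reduces the rest to squared norm about $N/(mR)$. Appendix B proves these claims.

## 6 Conclusion

In the high-dimensional, small-step regime of Assumption 4.2, the amount of data that FedAvg exposes is governed by width times rounds, and an efficient passive observer attains this rate. The analysis covers full participation, full-batch local steps and the early rounds of a two-layer network. It recovers neither the signal patches nor the owner of each example. The decoder's running time has a large exponent, and we report no experiments. Logarithmic width when $N\gg d$, and the optimal budget when $L\le\sqrt N$, are not resolved here.

## References

A. Agarwal, A. Anandkumar, P. Netrapalli. A clustering approach to learning sparsely used overcomplete dictionaries. *IEEE Trans. Inf. Theory*, 2017.

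S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*, 2014.

K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.

Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.

G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

F. Diana, A. Nusser, C. Xu, G. Neglia. Cutting through privacy: a hyperplane-based data reconstruction attack in federated learning. *UAI*, 2025.

F. Diana, C. Xu, A. Nusser, G. Neglia. No more guessing: a verifiable gradient inversion attack in federated learning. arXiv:2604.15063, 2026.

D. Dimitrov, M. Baader, M. Müller, M. Vechev. SPEAR: exact gradient inversion of batches in federated learning. *NeurIPS*, 2024.

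L. Fowl et al. Robbing the Fed: directly obtaining private data in federated learning with modified models. *ICLR*, 2022.

N. Haim et al. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.

W. Huang, Y. Shi, Z. Cai, T. Suzuki. Understanding convergence and generalization in federated learning through feature learning theory. *ICLR*, 2024.

S. Kariyappa et al. Cocktail party attack: breaking aggregation-based privacy in federated learning using independent component analysis. *ICML*, 2023.

Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023.

N. Loo et al. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024.

T. Marchand et al. SRATTA: sample re-attribution attack of secure aggregation in federated learning. *ICML*, 2023.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

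S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. *FAT\**, 2019.

S. Nikoletseas, C. Raptopoulos, P. Spirakis. Maximum cliques in graphs with small intersection number and random intersection graphs. *MFCS*, 2012.

M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

Y. Shen, Z. Wang, J. Qian, Q. Lei. Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.

D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.

Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. *AISTATS*, 2023.

## A Complete Proof for Coefficient Dynamics

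### A.1 Proof of Lemma 4.1

The thresholds $Ke$ are integers, so $\kappa(x)=\kappa(\lceil x\rceil)$ and $\lceil F(x)\rceil=F(\lceil x\rceil)$. On the integers, $F$ is nondecreasing. Hence $\{x:F^t(x)\le Ke\}=(-\infty,\zeta_e^t]$, where
$$\zeta_e^0=Ke,\qquad \zeta_e^t=\max\{x\in\mathbb Z:F(x)\le\zeta_e^{t-1}\}.$$
Positive integers satisfy $x-E\le F(x)\le x-1$, so $1\le\zeta_e^t-\zeta_e^{t-1}\le E$.

The difference $\kappa(F^{t-1}(x))-\kappa(F^t(x))$ counts the thresholds in $[F^t(x),F^{t-1}(x))$. This interval has length at most $E\le K$, so the count is 0 or 1. It equals 1 exactly on $J_t=\bigcup_e(\zeta_e^{t-1},\zeta_e^t]$, which has measure at most $E^2$. The intervals with $e=0$ and times up to $t$ cover $(0,t]$. ∎

### A.2 Proof of Lemma 5.1

**A typical event.** Let $\Gamma_{ii'}=\langle\mathbf u_i,\mathbf u_{i'}\rangle$. Standard concentration and a union bound give $\nu=O(\sqrt{\log N/d})$ such that, with probability $1-O(N^{-2})$:

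- (G1) $|\Gamma_{ii'}-\mathbb 1\{i=i'\}|\le\nu$ for all $i,i'$.
- (G2) The labels of each client sum to $O(\sqrt{n\log N})$ in absolute value.
- (G3) $|f(\mathbf W^0,\mathbf x_i)|=O(\sigma_0a\sqrt{\log N/m})$ for all $i$.
- (G4) All noise vectors satisfy $|\langle\mathbf g,\mathbf u_i\rangle|\le\tau\nu$ and $|\langle\mathbf g,\boldsymbol\mu_k/a\rangle|\le\tau\nu\rho$. Also $\|\mathbf g\|^2\le2\tau^2$, and distinct noise vectors satisfy $|\langle\mathbf g,\mathbf g'\rangle|\le\tau^2\nu$.

For (G3), note that $f$ is a mean-zero, $O(a/\sqrt m)$-Lipschitz function of the Gaussian initialization. Assumption 4.2 gives
$$N\nu=O(c/R^2),\qquad \sqrt N\beta\le c,\qquad (R+K)\beta\le c/R,\qquad\tau\le\sqrt N.\tag{3}$$
The rest of the proof is deterministic.

**Loss derivatives.** Use (1), $\lambda_i<2$ and $N\rho^2\le1$. Each of $\langle\boldsymbol\omega,\mathbf u_i\rangle$ and $\langle\boldsymbol\omega,\boldsymbol\mu_k/a\rangle$ changes by $O(K)$ in a local step, and by $O(1)$ between consecutive global models. So in the original units, every preactivation stays within
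$$O(ha(R+K))=O(\sigma_0a(R+K)/L)$$
of its initial value. Together with (G3) and condition (3) of Assumption 4.2, this gives $|f|=O(\beta)$ at all local models. Since $|\lambda_i-1|\le|f|/2$, we have $|\lambda_i-1|=O(\beta)$.

**Activations.** Fix a filter and an example $i$, and write $z=z_{ri}$. Let $z^{t,e}$ be the value of $\langle\boldsymbol\omega,\mathbf u_i\rangle$ at the client holding $i$, after $e$ local steps from $\mathbf W^t$. Put $\alpha^{t,e}=\sigma'(z^{t,e})$. Summing (1) gives
$$z^{t,e}=z+jy_i\Big(\sum_{t'<t}\sum_{e'<E}\alpha^{t',e'}+K\sum_{e'<e}\alpha^{t,e'}\Big)+\mathrm{err}.\tag{4}$$
The error has three sources:

- Replacing $\lambda_i\|\mathbf u_i\|^2$ by 1 costs $O((R+K)(\beta+\nu))$.
- The other examples contribute $O(RN\nu)$.
- Noise and rounding contribute $O(R(\tau\nu+\beta))$.

The signal terms are orthogonal to $\mathbf u_i$. By (3), $|\mathrm{err}|\le\theta$ for a deterministic $\theta=O(c/R)$.

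Let $\mathcal B$ be the closed $\theta$-neighborhood of the integers $Ke+l$ with $0\le e<E$ and $0\le l\le ER$. Then $|\mathcal B|=O(R\theta)=O(c)$. Suppose $z\notin\mathcal B$, and argue by induction over local steps.

- If $y_i=j$, then (4) shows that $\alpha^{t,e}=\mathbb 1\{z>0\}$ throughout.
- If $y_i=-j$, the main term of (4) has the form $z-l-Ke'$, with $l,e'$ in the ranges above. Its modulus exceeds $\theta$, so it determines the sign of $z^{t,e}$. Therefore $\sum_e\alpha^{t,e}=\kappa(F^t(z))$.

Define $A_{bi}=jy_i\sum_e(\alpha^{t,e}-\alpha^{t-1,e})$ for $b=(r,t)$. Part 1 now follows from Lemma 4.1.

**The remainder.** At every local step of client $k$, (G2) gives
$$\sum_{i\text{ held by }k}\lambda_i\,\sigma'(y_i\langle\boldsymbol\omega,\boldsymbol\mu_k\rangle)=\frac n2+O\big(\sqrt{n\log N}+n\beta\big).$$
The term $n/2$ cancels in a second difference. Thus
$$\boldsymbol\psi_b=\sum_iO(\beta)\,\mathbf u_i+\sum_kO\big(\sqrt{n\log N}+n\beta\big)\frac{\boldsymbol\mu_k}{a}+\boldsymbol\pi_b,\qquad\|\boldsymbol\pi_b\|\le2\beta.$$
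Since $\|\Gamma\|\le2$, the first sum has norm $O(\sqrt N\beta)$. The norms of the terms in the second sum total $O(\rho\sqrt{KN\log N}+\rho N\beta)=O(c)$. Using (G1), (G4) and (3), we obtain
$$\|\boldsymbol\psi_b\|=O(c),\qquad|\langle\boldsymbol\psi_b,\mathbf u_i\rangle|=O(\beta),\qquad|\langle\boldsymbol\psi_b,\mathbf g_{b'}\rangle|=O(c).$$
Under the hypotheses of part 2, $A_b$ and $A_{b'}$ have $\ell_1$ norm at most $E\sqrt N$. Expanding the inner product gives
$$|\langle\mathbf v_b,\mathbf v_{b'}\rangle-\langle A_b,A_{b'}\rangle|=O\big(N\nu+\sqrt N\beta+\sqrt N\tau\nu+\tau^2\nu+c\big)=O(c).$$
This is at most $1/10$ for small $c$. ∎

## B Complete Proof for Reconstruction

### B.1 Combinatorics of the buckets

Fix $j$, and condition on data satisfying (G1). For $b=(r,t)$, define
$$S_b=\{i:z_{ri}\in\mathcal B\}\cup\{i:y_i=-j,\ z_{ri}\in J_t\}.$$
By Lemma 5.1, $A_b$ is supported on $S_b$. Call filter $r$ *borderline* for $i$ if $z_{ri}\in\mathcal B$. Call it *good* for $i$ if $z_{ri}\in(0,R-1]\setminus\mathcal B$.

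The rows $(z_{ri})_i$ are independent with law $\mathcal N(0,L^2\Gamma)$, and $\Gamma\succeq\mathbf I/2$. Given any other entries, $z_{ri}$ is therefore Gaussian with variance at least $L^2/2$, and its density is at most $1/L$. Hence
$$\mathbb P(i\in S_b\mid\text{any entries other than }z_{ri})\le p:=(E^2+1)/L.\tag{5}$$
Put $s=\lceil8Np+(5/\gamma)\log N\rceil$ and $q=sp$. There are $M\le N^{2/\gamma}$ buckets, and
$$s\le\sqrt N,\qquad Np^2\le q\le N^{-\gamma},\qquad q^\ell\le N^{-8/\gamma}.$$
Condition (2) gives $s+\log N+\tau^2=O(cD)$.

**Lemma B.1.** *With probability $1-O(N^{-2})$, all of the following hold.*

(a) *Every bucket has $|S_b|\le s$.*

(b) *Buckets of different filters have $|S_b\cap S_{b'}|<\ell$.*

(c) *There are no $\ell+1$ buckets from distinct filters whose pairwise intersections contain distinct examples, one for each pair.*

(d) *Every example has at least $2D$ good filters and at most $\delta D$ borderline filters.*

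(e) *For all $b$ and $i$, at most $\delta D$ other filters have a bucket $b'$ with $i\in S_{b'}$ and $S_b\cap S_{b'}\not\subset\{i\}$.*

(f) *For $i$ with $y_i=-j$, let $B_i$ contain the earliest bucket with $z_{ri}\in J_t$ from each of its first $\ell$ good filters. For every bucket $b$ of any other filter, some $b'\in B_i$ has $S_b\cap S_{b'}\subset\{i\}$.*

*Proof.* By (5) and a union bound, (a) fails with probability at most $M\binom Nsp^s\le M\exp(-s)$. Likewise, (b) fails with probability at most $M^2(Np^2)^\ell$, and (c) with probability at most $(M(Np^2)^{\ell/2})^{\ell+1}$.

For (d), the set $(0,R-1]\setminus\mathcal B$ has measure at least $R/4$. The density of $z_{ri}$ on $[0,L]$ is at least $1/(5L)$. So the expected number of good filters is at least $4D$. The expected number of borderline filters is at most $m|\mathcal B|/L=O(cD)$. Filters are independent, so Chernoff bounds give failure probability $O(N\exp(-\delta D))$.

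For (e), condition on the row of the filter of $b$, with $|S_b|\le s$. Each other filter is counted independently, with probability at most $Rsp^2$. The expected count is $O(Dq)$, so it exceeds $\delta D$ with probability at most $\exp(-\delta D)$. For small $c$ we have $\delta D\ge(5/\gamma)\log N$, which permits a union bound over $b$ and $i$.

For (f), condition on the column $(z_{ri})_r$, which determines $B_i$. Condition also on the row of the filter of $b$, with $|S_b|\le s$. By (5), the $\ell$ sets $S_{b'}$ meet $S_b\setminus\{i\}$ independently, each with probability at most $q$. The union bound is $NMq^\ell$. ∎

Work from now on under the events of Lemmas 5.1 and B.1. Part 2 of Lemma 5.1 has two consequences for buckets of different filters.

- (A1) Adjacent buckets have intersecting sets.
- (A2) If $S_b\cap S_{b'}\subset\{i\}$ and $A_{b'i}=1$, then $b$ and $b'$ are adjacent exactly when $A_{bi}\ge1/2$.

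### B.2 Every example is found

**Lemma B.2.** *If $y_i=-j$, then $Q(B_i)$ is accepted, and $i\in S_b$ for all its members $b$.*

*Proof.* Every $b'\in B_i$ has $A_{b'i}=1$. By (f) and (A2), every $b\in Q(B_i)$ has $A_{bi}\ge1/2$, so $i\in S_b$.

Each remaining good filter has a bucket with coefficient 1 on $i$. By (A2), that bucket is adjacent to all of $B_i$ unless its filter is counted in (e) for some pair $(b',i)$ with $b'\in B_i$. Hence
$$|Q(B_i)|\ge2D-\ell-\ell\delta D\ge D.$$

Now fix $b\in Q(B_i)$. Consider another member whose filter is neither borderline for $i$ nor counted in (e) for $(b,i)$. It has coefficient 1 on $i$ and shares only $i$ with $b$. So it is adjacent to $b$ by (A2). At most $2\delta D$ members remain. ∎

### B.3 Every output is an example

**Lemma B.3.** *If $Q$ is accepted, some example belongs to $S_b$ for all $b\in Q$. Any such example $i$ satisfies $y_i=-j$ and $\|\bar{\mathbf v}_Q-\mathbf u_i\|\le\epsilon$.*

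*Proof.* **Step 1: a frequent example.** Suppose each example lies in fewer than $|Q|/(2\ell^3)$ of the sets $S_b$, $b\in Q$. We choose $\ell+1$ members one at a time. Each new member must be adjacent to all earlier ones, and must contain no example that lies in two earlier sets.

The earlier members and their nonneighbors number at most $\ell(2\delta D+1)\le|Q|/2$. By (b), at most $\ell^3/2$ examples lie in two earlier sets, and these exclude at most $|Q|/4$ members. So the selection can always continue.

By (A1), every two chosen sets intersect. No example lies in three of them. This contradicts (c). Therefore some example $i$ lies in at least $D/(2\ell^3)\ge4\delta D$ of the sets.

**Step 2: it lies in all sets.** Suppose $b\in Q$ and $i\notin S_b$. By (A1) and (e), at most $\delta D$ members containing $i$ are adjacent to $b$. Then $b$ has at least $3\delta D$ nonneighbors, which contradicts acceptance.

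**Step 3: averaging.** Let $i$ lie in all the sets, and put $\bar A=|Q|^{-1}\sum_{b\in Q}A_b$. By (d), all but $\delta D$ members come from filters that are not borderline for $i$. For these, $i\in S_b$ forces $y_i=-j$ and $A_{bi}=1$. Thus $|\bar A_i-1|\le(E+1)\delta$. By (a), (b) and (e),
$$\sum_{i'\ne i}\bar A_{i'}^2\le\frac{E^2}{|Q|^2}\sum_{b,b'\in Q}\big|(S_b\cap S_{b'})\setminus\{i\}\big|\le\frac{E^2(s+\ell\delta D)}{|Q|}=O(c+\delta).$$
The members come from distinct filters. By (G4), the average of their $\mathbf g_b$ has squared norm $O(\tau^2/D+\tau^2\nu)=O(c)$. The average of their $\boldsymbol\psi_b$ has norm $O(c)$. Since $\|\Gamma\|\le2$,
$$\|\bar{\mathbf v}_Q-\mathbf u_i\|=O(\sqrt\delta+\sqrt c).$$
Choosing first $\delta$ and then $c$ small makes this at most $\epsilon$. ∎

**Proof of Theorem 4.3.** Apply Lemmas B.2 and B.3 to both signs. Every accepted average is within $\epsilon\le1/10$ of an example with the output label, and every example occurs. Distinct $\mathbf u_i$ are more than $1.3$ apart, so the last step of the decoder keeps exactly one average per example. The failure probability is $O(N^{-2})\le1/N$. The decoder examines at most $M^\ell=N^{O(1/\gamma^3)}$ sets for each sign, which gives the running time. ∎

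## C Complete Proof for the Converse

Condition on the labels and on the estimator's internal randomness. We may assume $64m(R+1)<N$. Let $H$ be the span of $\mathcal M$ and all observed filters. Then $\dim H^\perp\ge d/4$.

**Few examples are close to $H$.** With probability $1-\exp(-\Omega(d))$, we have $\|\Gamma\|\le2$ and $0.9\le\|\mathbf u_i\|\le1.1$ for all $i$. Each $\mathbf u_i$ is orthogonal to $\mathcal M$, and $\dim(H\cap\mathcal M^\perp)\le2m(R+1)$. Hence
$$\sum_i\|\mathbf P_H\mathbf u_i\|^2\le4m(R+1).$$
So at most $64m(R+1)$ examples have $\|\mathbf P_H\mathbf u_i\|>1/4$.

**The remaining components have uniform directions.** Let $Z$ collect the noise patches, the initialization and the server noise. Let $\mathcal T(Z)$ be the sequence of global models. For any orthogonal map $\mathbf O$ fixing $\mathcal M$ pointwise, $\mathbf OZ$ has the law of $Z$. Moreover, (1) gives $\mathcal T(\mathbf OZ)=\mathbf O\mathcal T(Z)$.

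We may therefore run the experiment on $\mathbf OZ$, with $\mathbf O$ an independent Haar element of this group. Given $Z$ and $\mathbf O\mathcal T(Z)$, the map $\mathbf O$ is uniform on a coset of the subgroup fixing the span of $\mathcal M$ and $\mathcal T(Z)$ pointwise. Consequently, given the observation and its own norm, $\mathbf P_{H^\perp}\mathbf u_i$ has a uniform direction in $H^\perp$.

**Conclusion.** Apply concentration on the sphere and a union bound over examples and outputs. For large $C$, with the stated probability, every nonzero output rescaled to a unit vector $\hat{\mathbf u}$ satisfies $|\langle\hat{\mathbf u},\mathbf P_{H^\perp}\mathbf u_i\rangle|\le1/4$ for all $i$. If also $\|\mathbf P_H\mathbf u_i\|\le1/4$, then $|\langle\hat{\mathbf u},\mathbf u_i\rangle|\le1/2$. The distance from $\mathbf u_i$ to the line through $\hat{\mathbf u}$ is then at least $\sqrt{0.81-0.25}>1/2$. A zero output is at distance at least $0.9$. ∎

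## D Complete Proof for Low Dimension

Events (G1) and (G3) hold as before, now with $\nu=O(\sqrt c/\log N)$. One round changes each preactivation by $O(haN)=O(\sigma_0a)$. So $|\lambda_i-1|=O(c/N)$ in both rounds. Define
$$\mathbf G(\boldsymbol\omega)=\sum_ly_l\,\sigma'(\langle\boldsymbol\omega,\mathbf u_l\rangle)\,\mathbf u_l.$$
Then (1) gives
$$\|\mathbf P(\boldsymbol\omega^{t+1}-\boldsymbol\omega^t)-j\mathbf G(\boldsymbol\omega^t)\|=O(c),\qquad t=0,1.\tag{6}$$

Almost surely, no preactivation vanishes at time 0 or 1. For time 1, scale the whole initialization by $x>0$. A preactivation then equals $x$ times its nonzero initial value, plus a bounded analytic function of $x$. It therefore has only isolated zeros along the ray.

It follows that $\mathbf P\mathbf v_{j,r,1}$ is within $O(c)$ of $\sum_{l\in S}\pm\mathbf u_l$, where $S$ is the set of examples whose activation changes between $\mathbf W^0$ and $\mathbf W^1$.

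**Every kept vector is an example.** Fix $\boldsymbol\omega$ and the patches. Then $\langle\mathbf G(\boldsymbol\omega),\mathbf u_l\rangle$ is a sum with random signs, whose squared coefficients total at most $2+N\nu^2=O(T^2\log N)$. By Hoeffding's inequality, there is $V=O(T\log N)$ such that
$$\max_l|\langle\mathbf G(\boldsymbol\omega),\mathbf u_l\rangle|\le V-3\tag{7}$$
except with probability $N^{-10/\gamma}$ over the labels. The same bound holds if one example is omitted from $\mathbf G$. So with probability $1-O(N^{-2})$, in every filter, all $l\in S$ have $|\langle\boldsymbol\omega^0,\mathbf u_l\rangle|\le V$.

Now condition on $\boldsymbol\omega^0$ instead. Except with probability $\exp(-\Omega(d))$, the preactivations are independent Gaussians with density at most $1/L$. Since $NV/L\le1$, a Chernoff bound gives $|S|=O(\log N)$ in every filter, with probability $1-O(N^{-2})$. By (G1),
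$$\Big\|\sum_{l\in S}\pm\mathbf u_l\Big\|^2=|S|\,(1+O(\sqrt c)).$$
Thus a vector is kept exactly when $|S|=1$, and it is then within $O(c)\le\epsilon$ of some $\pm\mathbf u_l$.

**Every example is kept.** Fix $i$ and a filter of sign $j=-y_i$. Write $\boldsymbol\omega^0=\boldsymbol\omega^\perp+z\mathbf u_i/\|\mathbf u_i\|^2$, where $z=\langle\boldsymbol\omega^0,\mathbf u_i\rangle$ is independent of $\boldsymbol\omega^\perp$ given the data. Let $\mathbf G_i$ be $\mathbf G(\boldsymbol\omega^\perp)$ with example $i$ omitted, and put $X=\langle\mathbf G_i,\mathbf u_i\rangle$. Let $\mathcal Q$ be the event that $\mathbf G_i$ satisfies (7) and that $|\langle\boldsymbol\omega^\perp,\mathbf u_l\rangle|>3V$ for all $l\ne i$.

Suppose $\mathcal Q$ holds and $|z|\le V$. By (6), no other example changes activation, and the new preactivation of $i$ is
$$z+jX-\|\mathbf u_i\|^2\,\mathbb 1\{z>0\}+O(c).$$
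So $i$ changes activation whenever $-jX+0.1<z<0$ or $0<z<0.9-jX$. These intervals lie in $[-V,V]$, where the density of $z$ is at least $1/(5L)$. Their total length is at least $\max(1,|X|)/2$. Given the data, this event depends only on the filter's own initialization. Its probability is at least
$$\frac{\mathbb E[\max(1,|X|)\,\mathbb 1_{\mathcal Q}]}{10L}\ge\frac{\mathbb E[\max(1,X^2)\,\mathbb 1_{\mathcal Q}]}{10LV}.\tag{8}$$

We next bound $\mathbb EX^2$ from below. The variance of $X$ over $\boldsymbol\omega^\perp$ is $\mathbf y^\top\mathbf\Sigma\,\mathbf y$, with indices $l,l'\ne i$ and
$$\Sigma_{ll'}=\Gamma_{il}\Gamma_{il'}\,\frac{\arcsin(\varrho_{ll'})}{2\pi}.$$
Here $\varrho_{ll'}$ is the cosine between the projections of $\mathbf u_l$ and $\mathbf u_{l'}$ orthogonal to $\mathbf u_i$. It is $O(\nu)$ for $l\ne l'$. So the off-diagonal part of $\mathbf\Sigma$ has Frobenius norm $O(\nu)\operatorname{tr}\mathbf\Sigma$. Chi-square concentration gives $\operatorname{tr}\mathbf\Sigma=\frac14\sum_{l\ne i}\Gamma_{il}^2\ge N/(8d)$, except with probability $\exp(-\Omega(N))$.

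We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013) in the following form. For independent uniform signs $\mathbf y$, a matrix $\mathbf H$ with zero diagonal, and $x\ge1$,
$$\mathbb P\big(|\mathbf y^\top\mathbf H\mathbf y|>x\|\mathbf H\|_F\big)\le2\exp(-\Omega(x)).$$
Take $x=\Omega(1/\nu)=\Omega(c^{-1/2}\log N)$. Except with probability $O(N^{-3})$ over the data, $\mathbb EX^2\ge N/(16d)$. Hence $\mathbb E\max(1,X^2)\ge T^2/32$.

It remains to remove the complement of $\mathcal Q$. By Markov's inequality, except with probability $N^{-3}$ over the labels, $\mathbf G_i$ violates (7) with probability at most $N^{-5}$ over $\boldsymbol\omega^\perp$. Since $X^2\le N^2$, this event contributes at most $N^{-3}$ to the expectation. The other condition in $\mathcal Q$ fails with probability $O(NV/L)=O(c/\log^2N)$. Where (7) holds, this contributes $O(cV^2/\log^2N)=O(cT^2)$.

For small $c$, the right side of (8) is therefore $\Omega(T/(L\log N))$. The $m$ filters of sign $j$ are independent. They all miss $i$ with probability at most
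$$\exp\big(-\Omega(mT/(L\log N))\big)\le N^{-3}.$$
A union bound over $i$ proves Theorem 4.5. ∎
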